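# Sharp control of the selection error of the simulation-calibration test in correlated Lasso regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

The simulation-calibration test of Pluntz, Dalmasso, Tubert-Bitter and Ahmed decides whether to select the first variable that enters the Lasso path outside a given set $A$. In the Gaussian linear model, its authors bound the probability of selecting an inactive variable when the inactive covariates are orthogonal to all the others. They conjecture that orthogonality after adjustment on $A$ suffices at levels $\alpha\le 1/2$.

We remove the orthogonality assumption. For every design, level and number of simulations, we bound the selection error by a doubly noncentral Student probability, and we show that this bound is the exact worst case. This settles the conjecture: it holds for every $\alpha<1/2$, and at $\alpha=1/2$ it holds if and only if the number of simulations is odd.

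We also determine how much correlation the test tolerates in high dimension. Suppose that each inactive covariate has absolute partial correlation at most $\eta/\sqrt d$ with the signal, where $d$ is the number of residual degrees of freedom, and let $z=\Phi^{-1}(1-\alpha)>0$. As $d$ and the number of simulations grow, the worst-case error tends to $1-\Phi(\sqrt{z^2-\eta^2})$ if $\eta<z$, and to $1$ if $\eta>z$. The number of covariates and the signal strength are unrestricted.

## 1 Introduction

In a regression with many candidate variables, the Lasso (Tibshirani, 1996) orders the variables by their entry on its regularization path. An early entry does not prove that a variable is active, since active and inactive variables can be interleaved even when the signals are strong (Su et al., 2017). A test used for selection should therefore rarely retain an inactive variable, including when some active variables have yet to enter.

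The covariance test of Lockhart et al. (2014) and the next-entry test of Fithian et al. (2015) address the hypothesis that the current model already contains every active variable. As G'Sell et al. (2016) and Fithian et al. point out, one can correctly reject this hypothesis and still add an inactive variable. Procedures that test each coefficient in the full model, such as that of Sengupta and Janson (2026), do control the latter error, but that procedure requires a design of full column rank.

Pluntz et al. (2024) compare the next entry value of the Lasso with its values on simulated responses, which are calibrated to have the same least-squares estimates on $A$ as the data. Their main theorem controls the selection of an inactive variable when active variables are missing from $A$. It assumes that the inactive covariates are exactly orthogonal both to the missing active covariates and to those of $A$. Their supplementary material conjectures a weaker sufficient condition, and their simulations show that control can fail under strong correlation. We know of no later result on the conjecture or on the error of this test in correlated designs.

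We study the same test, unchanged, and compute its worst-case selection error. We keep one idea from the proof of Pluntz et al., a monotone likelihood ratio in the direction of the missing signal. Their acceptance region is symmetric about the origin, which is no longer true under correlation. We replace this symmetry with two geometric comparisons. The first compares a convex set with a half-space on concentric spheres, following Landau and Shepp (1970). The second concerns unions of spherical caps and adapts an argument of Nazarov (2003).

Section 2 recalls the test, the known theorem and the conjecture. Section 3 reduces the selection error to a question about convex sets. Section 4 states our results, and section 5 discusses their scope. The two theorems are proved in the supplementary material, which follows the references.

## 2 Problem statement and notations

Let $X\in\mathbb R^{n\times p}$ be a fixed matrix with columns $X_j$, and let

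$$Y=\mu+\epsilon,\qquad \mu=\beta_0\mathbf 1+X\beta,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n).\tag{1}$$

We fix a partition $\{1,\dots,p\}=A\cup B\cup C$ with $C\neq\emptyset$ and $\beta_C=0$. Only $A$ is known to the user. Let $\Pi$ be the orthogonal projection on the span of $\mathbf 1$ and the $X_j$, $j\in A$. Let $Q=I_n-\Pi$ and $\widetilde X_j=QX_j$. The range of $Q$ is denoted by $V$, and we assume that $d=\dim V\ge2$. We write $\nu$ for the uniform distribution on the unit sphere of $V$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

The Lasso minimizes $\frac12\|y-b_0\mathbf 1-Xb\|^2+\lambda\|b\|_1$. Let $r_\lambda(y)$ be the residual vector of the Lasso restricted to $A$. This vector is unique, and

$$r_\lambda(y)=Qy+r_\lambda(\Pi y).\tag{2}$$

For $j\notin A$, with the convention $\sup\emptyset=0$, define

$$\ell_j(y)=\sup\{\lambda>0:|X_j^Tr_\lambda(y)|>\lambda\},\qquad \lambda_A(y)=\max_{j\notin A}\ell_j(y).$$

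By the optimality conditions of the Lasso, $\lambda_A(y)$ is the value at which a first variable outside $A$ enters the full path. We take it as the definition of that value when the solution is not unique.

Simulation-calibration produces $N\ge1$ responses $y^{(l)}=\Pi y+\|Qy\|\,U^{(l)}$, where the $U^{(l)}$ are independent with distribution $\nu$ (Pluntz et al., 2024, lemma 4). It then computes

$$\widehat{p_A}(y)=\frac1N\sum_{l=1}^N\mathbf 1\{\lambda_A(y^{(l)})\ge\lambda_A(y)\}.$$

At level $\alpha\in[0,1)$, the entering variable is selected if $\widehat{p_A}(y)\le\alpha$. Counting ties as errors, the event that a false positive is selected is

$$\mathrm{FP}=\Big\{\widehat{p_A}(Y)\le\alpha,\ \ \max_{j\in C}\ell_j(Y)=\lambda_A(Y)\Big\}.$$

We set

$$k=\lfloor\alpha N\rfloor,\qquad \alpha_N=\frac{k+1}{N+1}\le\alpha+\frac{1-\alpha}{N+1}.$$

The theorem of Pluntz et al. states that $\mathrm P(\mathrm{FP})\le\alpha+\frac{1-\alpha}{N+1}$ if $X_C^TX_{A\cup B}=0$, the intercept being counted in $X_A$. Their conjecture is that the same bound holds for $\alpha\le1/2$ if $\widetilde X_C^T\widetilde X_B=0$.

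Our bounds depend on the standardized missing signal $m=Q\mu/\sigma=\widetilde X_B\beta_B/\sigma$.

**Definition 1.** Let $W$ be the span of the $\widetilde X_j$, $j\in C$. We denote by $\delta$ the norm of the projection of $m$ on $W$, and we set

$$\gamma=\sqrt{\|m\|^2-\delta^2},\qquad \rho=\max_{j\in C}\frac{|\widetilde X_j^Tm|}{\|\widetilde X_j\|\,\|m\|}\quad(\text{with }0/0=0).$$

Thus $\delta$ measures the part of the missing signal that the inactive covariates can jointly reproduce, and $\gamma$ measures the rest. The quantity $\rho$ is the largest absolute partial correlation, given $A$, between one inactive covariate and the signal. We have

$$X_C^TX_{A\cup B}=0\ \Longrightarrow\ \widetilde X_C^T\widetilde X_B=0\ \Longrightarrow\ \delta=0\ \Longleftrightarrow\ \rho=0 .$$

## 3 Conditional p-value of the inactive variables

Write $R=\|QY\|$ and $U=QY/R$. The vectors $\Pi Y$ and $QY$ are independent, and $QY/\sigma\sim\mathcal N(m,I_V)$. Therefore

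$$\text{given }(\Pi Y,R),\quad U\text{ has a density proportional to }\exp(R\,m^Tu/\sigma)\text{ with respect to }\nu.\tag{3}$$

Let $\Theta\sim\mathrm{Beta}(k+1,N-k)$ be independent of all other variables. It is distributed as the $(k+1)$-th smallest of $N$ independent uniform variables. Hence $\mathrm E[\Theta]=\alpha_N$ and $\mathrm P(\mathrm{Bin}(N,x)\le k)=\mathrm P(x\le\Theta)$ for $x\in[0,1]$.

**Lemma 1.** *For $t\in(0,1)$ there is a set determined by $(\Pi Y,R)$, of the form*

$$K_t=\{u\in V:\ \widetilde X_j^Tu\in I_j\ \text{ for all }j\in C\}$$

*with intervals $I_j$, such that $\nu(K_t)\ge1-t$. The function $G(t)=\mathrm P(U\notin K_t)$ is nondecreasing, and*

$$\mathrm P(\mathrm{FP})\le\mathrm E[G(\Theta)].$$

*Proof.* For $u\in V$, let $f(u)=\max_{j\in C}\ell_j(\Pi Y+Ru)$ and $\pi(u)=\nu\{v:f(v)\ge f(u)\}$. Define $K_t=\{\pi>t\}$, so that $G(t)=\mathrm P(\pi(U)\le t)$. Since $\pi$ is the p-value of $f$ under $\nu$, we have $\nu(K_t)\ge1-t$.

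The function $\pi$ is a nonincreasing function of $f$, so $K_t$ equals $\{f\le a\}$ or $\{f<a\}$ for some $a\ge0$. By (2), $\ell_j(\Pi Y+Ru)\le a$ means that

$$|R\,\widetilde X_j^Tu+X_j^Tr_\lambda(\Pi Y)|\le\lambda\qquad\text{for all }\lambda>a.$$

This confines $\widetilde X_j^Tu$ to an interval. So does the condition $\ell_j<a$, which is an increasing union of such conditions.

On FP we have $\lambda_A(Y)=f(U)$, while $\lambda_A(y^{(l)})\ge f(U^{(l)})$ always holds. So on FP, at most $k$ indices $l$ satisfy $f(U^{(l)})\ge f(U)$. Given $Y$, the number of these indices is $\mathrm{Bin}(N,\pi(U))$. Thus $\mathrm P(\mathrm{FP})\le\mathrm P(\pi(U)\le\Theta)=\mathrm E[G(\Theta)]$. ∎

Fithian et al. (2015) use the optimality conditions in a similar way to compute their next-entry p-values.

If $X_C$ is orthogonal to $X_A$, the intervals $I_j$ are centered at zero. In general they are shifted, and $K_t$ need not even contain the origin. Moreover, $\Theta$ has a positive density on $(0,1)$, so an exact bound at finite $N$ requires control of $G(t)$ for every $t$, however small $\alpha$ is.

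## 4 Extended theorems: control of the selection error

### 4.1 Arbitrary designs

Let $\bar F$ be the survival function of Student's distribution with $d-1$ degrees of freedom. Let $Z\sim\mathcal N(0,1)$, and let $\chi^2_{d-1}(\gamma^2)$ be an independent chi-squared variable with noncentrality $\gamma^2$. Define

$$T_{\delta,\gamma}=\frac{Z+\delta}{\sqrt{\chi^2_{d-1}(\gamma^2)/(d-1)}},\qquad \Psi(\delta,\gamma)=\mathrm P\big(\bar F(T_{\delta,\gamma})\le\Theta\big).$$

The variable $T_{\delta,\gamma}$ has a doubly noncentral Student distribution. The quantity $\Psi$ is the rejection probability of a single one-sided Student test whose p-value is estimated from $N$ simulations.

**Theorem 1.** *In model (1), for every design, every $\alpha\in[0,1)$ and every $N\ge1$,*

$$\mathrm P(\mathrm{FP})\le\Psi(\delta,\gamma).$$

*For every $d\ge2$ and $\delta,\gamma\ge0$, the right-hand side is the supremum of $\mathrm P(\mathrm{FP})$ over the models with these values of $(d,\delta,\gamma)$. The supremum is approached with four centered covariates of unit norm.*

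The proof is in section S1. The bound does not involve the number of covariates, the correlations within $C$, or the correlations between $C$ and $A$.

### 4.2 Orthogonal and nearly orthogonal residuals

**Corollary 1.**

1. *If $2k<N$, and in particular if $\alpha<1/2$, then for every design*
$$\mathrm P(\mathrm{FP})\le\Phi\big(\Phi^{-1}(\alpha_N)+\delta\big).$$
*In particular, $\mathrm P(\mathrm{FP})\le\alpha_N$ when $\delta=0$.*

2. *If $2k\ge N$, then for every $d\ge2$ there is a model with $\widetilde X_C^T\widetilde X_B=0$ and $\mathrm P(\mathrm{FP})>\alpha_N$.*

*Consequently, the conjecture of Pluntz et al. is true for $\alpha<1/2$ and all $N$. At $\alpha=1/2$ it is true for odd $N$ and false for even $N$.*

*Proof.* Let $g(t)=\mathrm P(\bar F(T_{0,\gamma})\le t)$. The distribution of $T_{0,\gamma}$ is continuous and symmetric, so $g(1-t)=1-g(t)$. A chi-squared variable increases stochastically with its noncentrality. Hence $g(t)\le t$ for $0<t<1/2$, strictly if $\gamma>0$. With $b$ denoting the density of $\Theta$,

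$$\Psi(0,\gamma)-\alpha_N=\int_0^{1/2}\big(g(t)-t\big)\big(b(t)-b(1-t)\big)\,dt,\qquad \frac{b(t)}{b(1-t)}=\Big(\frac{1-t}{t}\Big)^{N-2k-1}.$$

If $2k<N$, the integral is nonpositive. The event $\{\bar F(T_{\delta,\gamma})\le\Theta\}$ is then a randomized test of $\mathcal N(0,1)$ against $\mathcal N(\delta,1)$, based on the observation $Z+\delta$, with size at most $\alpha_N$. The Neyman–Pearson lemma bounds its power by $\Phi(\Phi^{-1}(\alpha_N)+\delta)$. With theorem 1, this proves the first statement.

If $2k\ge N$ and $\gamma>0$, the integral is positive. The models of section S1.3 with $\delta=0$ satisfy $\widetilde X_C^T\widetilde X_B=0$, and their error approaches $\Psi(0,\gamma)>\alpha_N$.

Finally, let $\alpha=1/2$. If $N$ is odd, then $2k<N$. If $N$ is even, then $2k=N$ and $\alpha_N$ equals the conjectured bound. ∎

For example, with $\alpha=1/2$ and $N=2$, $\Psi(0,\gamma)$ tends to $3/4$ as $\gamma\to\infty$, whereas the conjectured bound is $2/3$.

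### 4.3 Weakly correlated covariates in high dimension

When $p$ is much larger than $n$, the inactive covariates typically span $V$. Then $\delta=\|m\|$, which can be large although each covariate is almost orthogonal to the signal. The next theorem constrains only the individual partial correlations.

Let $\mathcal E_{d,N}(\eta)$ be the supremum of $\mathrm P(\mathrm{FP})$ over all $n$, $p$, designs, partitions and parameters such that $\dim V=d$ and $\rho\le\eta/\sqrt d$.

**Theorem 2.** *Let $\alpha\in(0,1/2)$ and $z=\Phi^{-1}(1-\alpha)$. As $d$ and $N$ tend to infinity, at any relative rates,*

$$\mathcal E_{d,N}(\eta)\longrightarrow\begin{cases}\bar\Phi\big(\sqrt{z^2-\eta^2}\big)&\text{if }0\le\eta<z,\\[2pt] 1&\text{if }\eta>z.\end{cases}$$

The proof is in section S2. It follows that the nominal level is asymptotically preserved, uniformly over the models with $\rho\le\rho_d$, if and only if $\sqrt d\,\rho_d\to0$. There is no logarithmic factor in $p$, and the loss is of second order in $\eta$. At $\alpha=0.05$, the limit is about $0.059$ for $\eta=0.5$ and $0.096$ for $\eta=1$.

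### 4.4 Case of random covariates

Independent random covariates have empirical correlations of order $d^{-1/2}$ or more, so they usually fall outside the favorable range of theorem 2. Averaging over a Gaussian design restores exact control. The argument is the invariance that underlies conditional randomization tests (Candès et al., 2018).

**Proposition 1.** *Suppose that (1) holds given $X$, and that $X_C=X_A\Gamma+\Xi$. Here $\Gamma$ is fixed, and $\Xi$ has i.i.d. centered Gaussian rows with any covariance and is independent of $(X_A,X_B,Y)$. Then $\mathrm P(\mathrm{FP})\le\alpha_N$ for all $\alpha\in[0,1)$ and all $N$.*

*Proof.* Condition on $(X_A,X_B,Y,\Pi\Xi)$. This fixes $R$, $U$ and the terms $X_j^Tr_\lambda(\Pi Y)$, since $r_\lambda(\Pi Y)$ lies in the range of $\Pi$. The conditional distribution of $\widetilde X_C=Q\Xi$ is invariant under every orthogonal map $O$ of $V$. Replacing $\widetilde X_C$ with $O\widetilde X_C$ replaces $\pi(U)$ with $\pi(O^TU)$ in the proof of lemma 1. For an independent Haar-distributed $O$, the vector $O^TU$ has distribution $\nu$. Hence $\mathrm P(\pi(U)\le t)\le t$, and $\mathrm P(\mathrm{FP})\le\mathrm E[\Theta]=\alpha_N$. ∎

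## 5 Discussion

The assumption of Pluntz et al. excludes two kinds of correlation, which have different effects. At levels below one half, correlation between the inactive covariates and those of $A$ cannot by itself push the selection error above its nominal bound. Partial correlation with the missing signal can. Theorem 1 gives its exact worst-case cost when it is measured jointly over $C$, and theorem 2 gives the limiting cost when it is measured one covariate at a time.

These are worst cases, and a particular design may have a much smaller error. The quantities $\delta$, $\gamma$ and $\rho$ depend on the unknown coefficients, so the bounds are best used as a sensitivity analysis. For instance, suppose that one assumes $\rho\le\eta/\sqrt d$ and wants a limiting error of at most $\bar\Phi(z_0)$, with $z_0>0$. By theorem 2, the largest nominal level below one half that guarantees this is $\bar\Phi(\sqrt{z_0^2+\eta^2})$.

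Like the theorem that they extend, our results concern one test in the Gaussian linear model, with $A$ fixed or chosen from independent data. They do not by themselves control the family-wise error of an iterated procedure whose successive sets are chosen from the same response. That question remains open here, as do generalized linear models and the boundary case $\eta=z$ of theorem 2.

---

# Supplementary material

## S1 Proof of theorem 1

We use the following elementary fact three times. For any measure and any constant $L_0\ge0$,

$$\phi\cdot(L-L_0)\ge0\ \text{ everywhere and }\int\phi\ge0\quad\Longrightarrow\quad\int\phi L\ge L_0\int\phi\ge0.\tag{4}$$

We also use the Lévy–Schmidt isoperimetric inequality (see Ledoux, 2001, chapter 2). If a closed subset of a sphere has at least the measure of a cap of angular radius $\theta>0$, then its closed angular $\varepsilon$-neighborhood has at least the measure of a cap of radius $\theta+\varepsilon$.

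### S1.1 Convex sets on concentric spheres

Let $\nu_r$ be the uniform distribution on the centered sphere of radius $r$ in $\mathbb R^q$, $q\ge1$.

**Lemma 2.** *Let $K\subset\mathbb R^q$ be a convex Borel set, let $H=\{x:x_1\le c\}$ with $c\in\mathbb R$, and let $0<s<r$. If $\nu_r(K)>\nu_r(H)$, then $\nu_s(K)\ge\nu_s(H)$.*

For $c\ge0$, this comparison and its isoperimetric proof go back to Landau and Shepp (1970). Related extremal properties of half-spaces appear in Sudakov and Tsirel'son (1974) and Byczkowski et al. (2026). We need both signs of $c$ and give a full proof.

*Proof.* If $q=1$, the hypothesis implies $\nu_r(K)=1$ or $\nu_r(H)=0$. These imply $\nu_s(K)=1$ and $\nu_s(H)=0$ respectively.

Let $q\ge2$ and rescale so that $r=1$. The hypothesis forces $c<1$. Choose a compact subset $E$ of the unit sphere with $E\subset K$ and $\nu_1(E)>\nu_1(H)$. Replacing $K$ with the convex hull of $E$, we may assume that $K$ is compact.

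*Case $c>0$.* The set $K$ contains the centered closed ball of radius $c$. Otherwise, by separation, it would lie in a rotated copy of $H$, contrary to the hypothesis. This settles the case $s\le c$.

For $s>c$, let $\theta_0=\arccos(c/s)$ and $\varepsilon=\arccos c-\theta_0>0$. We claim that $su\in K$ for every unit vector $u$ within angle $\varepsilon$ of some $x\in E$. If not, separation gives a unit vector $v$ with $s\,v^Tu>\max(c,v^Tx)$. The angle $\theta$ between $v$ and $u$ is then less than $\theta_0$, and

$$v^Tx\ge\cos(\theta+\varepsilon)=\cos\theta\,(\cos\varepsilon-\tan\theta\sin\varepsilon)\ge\cos\theta\,\frac{\cos(\theta_0+\varepsilon)}{\cos\theta_0}=s\,v^Tu,$$

a contradiction. The trace of $H$ on the unit sphere is a cap of radius $\pi-\arccos c$. By the isoperimetric inequality, $\nu_s(K)$ is at least the measure of a cap of radius $\pi-\arccos c+\varepsilon=\pi-\theta_0$. This measure is $\nu_s(H)$.

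*Case $c\le0$.* Put $a=-c$. If $s\le a$, then $\nu_s(H)=0$. If $0\in K$, then $\nu_s(K)\ge\nu_1(K)>\nu_1(H)\ge\nu_s(H)$.

Otherwise, let $be$ be the point of $K$ nearest to the origin, with $b>0$ and $\|e\|=1$. Then $K\subset\{e^Tx\ge b\}$, so the hypothesis gives $0<b<a<s<1$. By rotation invariance we may take $H=\{e^Tx\ge a\}$.

We project both spheres from the point $be$. For a unit vector $\omega$ and $\tau\in\{s,1\}$, set $v=b\,e^T\omega$ and $D_\tau=\sqrt{\tau^2-b^2+v^2}$. The ray from $be$ in direction $\omega$ meets the sphere of radius $\tau$ at

$$x_\tau(\omega)=be+(D_\tau-v)\,\omega .$$

At that point, the cosine of the angle between the ray and the normal to the sphere is $D_\tau/\tau$. So under $\nu_\tau$, the direction $\omega$ has density

$$g_\tau=\tau^{2-q}(D_\tau-v)^{q-1}/D_\tau$$

with respect to $\nu_1$. We have $\partial_v\log g_\tau=-(q-1)/D_\tau-v/D_\tau^2$ and $D_s<D_1$. Hence $g_s/g_1$ decreases in $v$ on $\{v\ge0\}$.

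Let $\Omega_K=\{\omega:x_1(\omega)\in K\}$ and $\Omega_H=\{\omega:x_1(\omega)\in H\}$. Both lie in $\{v\ge0\}$. On that set,

$$e^Tx_1(\omega)=b+\frac{1-b^2}{b}\cdot\frac{v}{D_1+v}$$

increases in $v$, so $\Omega_H=\{v\ge v_0\}$ for some $v_0>0$. Apply (4) with $\phi=(\mathbf 1_{\Omega_K}-\mathbf 1_{\Omega_H})g_1$, $L=g_s/g_1$ and $L_0=L(v_0)$. This gives the middle inequality in

$$\nu_s(K)\ge\int_{\Omega_K}g_s\,d\nu_1\ge\int_{\Omega_H}g_s\,d\nu_1\ge\nu_s(H).$$

The first inequality holds because $x_s(\omega)$ lies between $be\in K$ and $x_1(\omega)$. The last holds because a ray that starts outside $H$ and reaches $H$ stays in $H$. ∎

### S1.2 Upper bound

Choose orthonormal vectors $e_1,e_2\in V$ such that $\delta e_1$ is the projection of $m$ on $W$ and $m=\delta e_1+\gamma e_2$. If $\gamma>0$, then $e_2$ is orthogonal to $W$. Write $u_i=e_i^Tu$.

Fix $t\in(0,1)$ and condition on $(\Pi Y,R)$. Choose $c$ such that $H=\{u\in V:u_1\le c\}$ has $\nu(H)=1-t$, and set $\phi=\mathbf 1_{K_t}-\mathbf 1_H$. By lemma 1, $\int\phi\,d\nu\ge0$. By (3), the density of $U$ is proportional to $e^{\kappa_1u_1+\kappa_2u_2}$, where $\kappa_1=R\delta/\sigma$ and $\kappa_2=R\gamma/\sigma$.

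We first show that

$$\int\phi(u)\,e^{\kappa_2u_2}\,d\nu(u)\ge0.\tag{5}$$

This is immediate if $\gamma=0$. If $\gamma>0$, membership in $K_t$ or $H$ depends only on the projection of $u$ on $V'=V\cap e_2^\perp$. Under $\nu$, given its norm $s=\sqrt{1-u_2^2}$, this projection has distribution $\nu_s$ in $V'$, and the sign of $u_2$ is symmetric and independent of it. Put $\Delta(s)=\nu_s(K_t\cap V')-\nu_s(H\cap V')$. Then

$$\int\Delta(s)\,d\nu=\int\phi\,d\nu\ge0,\qquad \int\phi\,e^{\kappa_2u_2}\,d\nu=\int\Delta(s)\cosh\!\big(\kappa_2\sqrt{1-s^2}\big)\,d\nu .$$

Let $s_0=\sup\{s\in(0,1]:\Delta(s)>0\}$. By lemma 2, $\Delta\ge0$ on $(0,s_0)$, and by definition $\Delta\le0$ on $(s_0,1]$. The hyperbolic cosine factor decreases in $s$, so (4) proves (5).

Next, $\phi\le0$ where $u_1\le c$ and $\phi\ge0$ where $u_1>c$. Apply (4) to the measure $e^{\kappa_2u_2}d\nu$, with $L=e^{\kappa_1u_1}$ and $L_0=e^{\kappa_1c}$. We obtain $\int\phi\,e^{\kappa_1u_1+\kappa_2u_2}d\nu\ge0$, that is,

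$$\mathrm P(U\notin K_t\mid\Pi Y,R)\le\mathrm P(U_1>c\mid\Pi Y,R).$$

The constant $c$ depends only on $t$ and $d$, so $G(t)\le\mathrm P(U_1>c)$.

The variable $T=\sqrt{d-1}\,U_1/\sqrt{1-U_1^2}$ is increasing in $U_1$. It has Student's distribution when $U\sim\nu$, and it has the distribution of $T_{\delta,\gamma}$ under (1). Hence

$$\nu\{u:u_1\ge U_1\}=\bar F(T),\qquad G(t)\le\mathrm P\big(\bar F(T_{\delta,\gamma})\le t\big).\tag{6}$$

Lemma 1 now gives $\mathrm P(\mathrm{FP})\le\Psi(\delta,\gamma)$.

### S1.3 Sharpness

Take $n=d+3$ and $\sigma=1$. Let $X_1,X_2,e_1,e_2$ be orthonormal and orthogonal to $\mathbf 1$, and let $m=\delta e_1+\gamma e_2$. Set

$$X_3=\tfrac23X_1+\tfrac23X_2+\tfrac13e_1,\qquad X_4=m/\|m\|,$$

with $X_4=e_2$ if $m=0$. The first three columns follow an example of Zhao and Yu (2006) that violates the irrepresentable condition. Take $A=\{1,2\}$, $C=\{3\}$, $B=\{4\}$ and $\beta=(3L,L,0,\|m\|)$. This model has the prescribed values of $(d,\delta,\gamma)$.

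Put $y_i=X_i^TY$ for $i=1,2$. The event $\{y_2>R,\ y_1>2y_2+R\}$ has probability tending to $1$ as $L\to\infty$. On this event, consider any response $\Pi Y+Ru$ with $u$ a unit vector of $V$. The restricted Lasso is soft thresholding, so

$$X_3^Tr_\lambda=\tfrac23\min(y_1,\lambda)+\tfrac23\min(y_2,\lambda)+\tfrac13Ru_1.$$

For $\lambda\ge y_2$ this quantity is positive, and it exceeds $\lambda$ exactly when $\lambda<2y_2+Ru_1$. The latter value lies in $(y_2,y_1)$. Therefore

$$\ell_3=2y_2+Ru_1>R\ge R\,|X_4^Tu|=\ell_4 .$$

This applies to the observed response and to every simulated one. On the event considered, FP thus occurs exactly when at most $k$ of the $U_1^{(l)}$ are at least $U_1$. By the identity in (6), this last condition has probability $\Psi(\delta,\gamma)$ for every $L$. Hence $\mathrm P(\mathrm{FP})\to\Psi(\delta,\gamma)$ as $L\to\infty$, which completes the proof of theorem 1. ∎

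## S2 Proof of theorem 2

### S2.1 Enlargement of a union of caps

The next lemma is what makes our bound independent of $p$. Its proof adapts the device of Nazarov (2003) of attaching disjoint normal segments to the faces of a polyhedron.

**Lemma 3.** *On the unit sphere of $\mathbb R^q$, $q\ge3$, let $(D_j,D_j')$ be finitely many pairs of concentric open caps, possibly empty. Let $c\ge1$, and suppose that $\nu_1(D_j')\le\min\{1/2,\ c\,\nu_1(D_j)\}$ for all $j$. Then*

$$\nu_1\Big(\bigcup_jD_j'\Big)\le c\,\nu_1\Big(\bigcup_jD_j\Big).$$

*Proof.* Discard the pairs for which $D'_j$ is empty. Among pairs with the same center, keep one with the largest $D_j'$. Let $x_j$ be the remaining centers and $a_j=\nu_1(D_j')$.

For $\tau\in(0,1]$, let $D_j(\tau)$ be the open cap of center $x_j$ and measure $\tau a_j$. Let $\mathcal A(\tau)$ be the measure of the union of these caps, and $E_\tau$ its complement. Let $f_j(\tau)$ be the proportion of the boundary of $D_j(\tau)$ that lies in $E_\tau$.

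Let $P_j(u)$ be the measure of the cap centered at $x_j$ whose boundary contains $u$. Under $\nu_1$, $P_j$ is uniform on $[0,1]$ and independent of the direction from $x_j$ to $u$. The function $\mathcal A$ is the distribution function of $\min_jP_j/a_j$. Summing over the index that attains this minimum gives, for $\tau_1<\tau_2$,

$$0\le\mathcal A(\tau_2)-\mathcal A(\tau_1)\le\int_{\tau_1}^{\tau_2}\sum_ja_jf_j(\tau)\,d\tau .$$

So $\mathcal A$ is Lipschitz and $\mathcal A'\le\sum_ja_jf_j$ almost everywhere.

Fix $\tau$, and let $r_j$ be the angular radius of $D_j(\tau)$. Let $\Sigma_j\subset D_j(\tau)$ be the union of the geodesic radii of this cap that end in $E_\tau$, their outer endpoints excluded. Its measure is $\tau a_jf_j(\tau)$. For the geodesic distance, every $u\in\Sigma_j$ satisfies

$$\operatorname{dist}(u,E_\tau)=r_j-\operatorname{dist}(u,x_j),$$

and this distance is attained at the endpoint $y$ of a radius of $\Sigma_j$ through $u$. If $u$ also belongs to $\Sigma_i$ with $i\ne j$, then

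$$r_i\le\operatorname{dist}(x_i,y)\le\operatorname{dist}(x_i,u)+\operatorname{dist}(u,y)=r_i .$$

Equality in the triangle inequality puts $x_i$ on the great circle through $u$ and $y$, which also contains $x_j$. The two centers are distinct. They are not antipodal, because antipodal open caps of measure at most $1/2$ are disjoint. Thus $\Sigma_i\cap\Sigma_j$ lies in the unique great circle through $x_i$ and $x_j$, which has measure zero.

It follows that $\tau\mathcal A'(\tau)\le\sum_j\nu_1(\Sigma_j)\le\mathcal A(\tau)$ almost everywhere. Hence $\mathcal A(\tau)/\tau$ is nonincreasing, and $\mathcal A(1)\le c\,\mathcal A(1/c)$. Since $D_j(1/c)\subset D_j$, the lemma follows. ∎

### S2.2 Unions of caps under the conditional distribution

For a unit vector $e\in V$ and $\kappa\ge0$, let $\nu^\kappa$ be the distribution whose density with respect to $\nu$ is proportional to $\exp(\kappa\,e^Tu)$.

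**Lemma 4.** *Fix $t\in(0,1/2)$, $\zeta=\Phi^{-1}(1-t)$ and $\eta\in[0,\zeta)$. For each $d$, take any $\kappa\ge0$ and any finite union of caps $D=\bigcup_j\{u:x_j^Tu>h_j\}$ such that*

$$\|x_j\|=1,\qquad |x_j^Te|\le\eta/\sqrt d,\qquad \nu(D)\le t.$$

*Then $\limsup_{d\to\infty}\nu^\kappa(D)\le\bar\Phi\big(\sqrt{\zeta^2-\eta^2}\big)$.*

*Proof.* We discard the empty caps, so that $h_j<1$, and write $\rho_j=x_j^Te$. Each cap has measure at most $t$, so $\min_jh_j\ge(\zeta+o(1))/\sqrt d$. In particular, $h_j>|\rho_j|$ for all $j$ when $d$ is large. All the remainder terms below are uniform in $j$.

*Decomposition into slices.* Write $u=we+\sqrt{1-w^2}\,v$. Under both $\nu$ and $\nu^\kappa$, the vector $v$ is uniform on the unit sphere of $e^\perp$ and independent of $w$. Let $M(w)$ be the conditional probability of $D$ given $w$, which is the same under both distributions.

The slice of cap $j$ is a cap in the variable $v$, whose center does not depend on $w$. The cosine of its radius is

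$$\theta_j(w)=\frac{h_j-\rho_jw}{\sqrt{(1-w^2)(1-\rho_j^2)}}>0,$$

the slice being empty if $\theta_j(w)\ge1$. Direct computation gives

$$S_j(w):=1-\theta_j(w)^2=\frac{1-h_j^2-\psi_j(w)}{1-\rho_j^2},\qquad \psi_j(w)=\frac{(\rho_j-h_jw)^2}{1-w^2}.\tag{7}$$

The slice has measure $\mathcal V(S_j(w))$, where $\mathcal V(S)=0$ for $S\le0$ and, with a normalizing constant $c_d$,

$$\mathcal V(S)=c_d\,S^{(d-2)/2}\int_0^1y^{(d-4)/2}(1-Sy)^{-1/2}\,dy,\qquad 0<S\le1.$$

We use three properties of $\mathcal V$.

* **(a)** For $\Lambda\ge1$, the ratio $\mathcal V(\Lambda S)/\mathcal V(S)$ is nondecreasing on $(0,1/\Lambda]$. Indeed, $\mathcal V$ is a series of powers of $S$ with positive coefficients, so $\log\mathcal V$ is convex in $\log S$.
* **(b)** For $0<S\le S'<1$, comparison of the integrands gives $\mathcal V(S')/\mathcal V(S)\le(S'/S)^{(d-2)/2}\sqrt{(1-S)/(1-S')}$.
* **(c)** For $a>0$, $\mathcal V\big(1-(a^2+o(1))/d\big)\to\bar\Phi(a)$, because a coordinate of $\sqrt d\,v$ is asymptotically standard normal.

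Passing to a subsequence, we may assume that $\kappa/\sqrt d\to g\in[0,\infty]$. Under $\nu^\kappa$, the density of $x=\sqrt d\,w$ is proportional to $e^{\kappa x/\sqrt d}(1-x^2/d)_+^{(d-3)/2}$. If $g<\infty$, it converges in $L^1$ to $\varphi(x-g)$ by dominated convergence. This family increases stochastically in $\kappa$, so if $g=\infty$, then $\sqrt d\,w\to\infty$ in probability.

If $g=0$, then $\nu^\kappa(D)\le t+o(1)$, which is enough. Two cases remain.

*Strong signal: $g=\infty$.* Fix $\zeta'\in(\eta,\zeta)$. Choose $L$ such that $(2\Phi(L)-1)\bar\Phi(\zeta')>t$. Then choose $\varepsilon\in(0,1)$ so small that

$$b:=\frac{(\eta+\varepsilon L)^2}{1-\varepsilon^2}<\zeta'^2 .$$

Put $S_0=1-\zeta'^2/d$. For large $d$ there is a $w_0$ with $|w_0|\le L/\sqrt d$ and $M(w_0)\le\mathcal V(S_0)$, since otherwise (c) would give $\nu(D)>t$. In particular, $S_j(w_0)\le S_0$ for all $j$.

Let $w\ge(L+2\eta/\varepsilon)/\sqrt d$. If $h_j\ge\varepsilon$, then

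$$h_jw-\rho_j\ge(h_jL+\eta)/\sqrt d\ge|\rho_j-h_jw_0| .$$

Since also $w\ge|w_0|$, we get $\psi_j(w)\ge\psi_j(w_0)$ and $S_j(w)\le S_j(w_0)$. If $h_j<\varepsilon$, then $\psi_j(w_0)/(1-h_j^2)\le(b+o(1))/d$, and (7) gives

$$S_j(w)\le\frac{1-h_j^2}{1-\rho_j^2}\le\Lambda S_j(w_0),\qquad \Lambda=1+\frac{b+o(1)}{d},$$

where $\Lambda$ depends on neither $j$ nor $w$. For large $d$ we have $\Lambda\ge1$ and $\Lambda S_0<1$. By (a), in both cases,

$$\mathcal V(S_j(w))\le\frac{\mathcal V(\Lambda S_0)}{\mathcal V(S_0)}\,\mathcal V(S_j(w_0)).$$

Lemma 3 then gives $M(w)\le\mathcal V(\Lambda S_0)$, which tends to $\bar\Phi(\sqrt{\zeta'^2-b})$ by (c). The values of $w$ considered have $\nu^\kappa$-probability tending to $1$. Letting $\varepsilon\to0$ and then $\zeta'\to\zeta$ proves the bound.

*Weak signal: $0<g<\infty$.* Fix $\eta_1>\eta$ and $h_*\in(\eta/\eta_1,1)$, and let

$$x_0=\frac g2+\frac{\eta_1^2}{2g}\ge\eta_1 .$$

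We compare slices that are symmetric about $x_0$. For a fixed $y>0$, put $w_\pm=(x_0\pm y)/\sqrt d$. Then

$$d\,\big[\psi_j(w_-)-\psi_j(w_+)\big]=4yh_j\big(\sqrt d\,\rho_j-h_jx_0\big)+o(1).$$

If $h_j\ge h_*$, this is at most $4yh_*(\eta-h_*\eta_1)+o(1)$. It is therefore negative for large $d$, and $S_j(w_+)\le S_j(w_-)$.

If $h_j<h_*$, the $S_j(w_\pm)$ are bounded away from zero, and (7) gives

$$\frac{d-2}{2}\log\frac{S_j(w_+)}{S_j(w_-)}\le\frac{2yh_j(\eta_1-h_jx_0)}{1-h_j^2}+o(1)\le\frac{y\eta_1^2}{g}+o(1).$$

The last step follows from the identity

$$2h(\eta_1-hx_0)=\frac{(1-h^2)\,\eta_1^2-(\eta_1-hg)^2}{g}.$$

Moreover, $\theta_j(w_\pm)=h_j(1+o(1))$, since $\rho_jw_\pm=O(1/d)$ and $h_j\ge(\zeta+o(1))/\sqrt d$. The square-root factor in (b) thus tends to $1$. So for every $j$,

$$\mathcal V(S_j(w_+))\le\big(e^{y\eta_1^2/g}+o(1)\big)\,\mathcal V(S_j(w_-)),$$

and lemma 3 yields

$$M(w_+)\le e^{y\eta_1^2/g}M(w_-)+o(1).\tag{8}$$

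Now define

$$J(x)=\varphi(x-g)-e^{\eta_1^2/2}\varphi(x)=e^{\eta_1^2/2}\varphi(x)\big(e^{g(x-x_0)}-1\big).$$

For $y>0$ we have $J(x_0+y)>0$ and

$$J(x_0-y)=-e^{(2x_0-g)y}J(x_0+y)=-e^{y\eta_1^2/g}J(x_0+y).$$

Extend $M$ by zero outside $(-1,1)$. The $L^1$ convergence of the densities gives

$$\nu^\kappa(D)-e^{\eta_1^2/2}\nu(D)=\int_0^\infty\Big[M(w_+)-e^{y\eta_1^2/g}M(w_-)\Big]J(x_0+y)\,dy+o(1).$$

The integrand is bounded above by the integrable function $J(x_0+y)$. By (8) and the reverse Fatou lemma, the upper limit of the integral is at most zero. Letting $\eta_1\downarrow\eta$, we obtain

$$\limsup\nu^\kappa(D)\le e^{\eta^2/2}\,\bar\Phi(\zeta)\le\bar\Phi\big(\sqrt{\zeta^2-\eta^2}\big).$$

The last inequality holds because $e^{x^2/2}\bar\Phi(x)$ is decreasing. ∎

### S2.3 Conclusion of the proof

*Upper bound.* Let $\eta<z$, and take $t\in(\alpha,1/2)$ such that $\zeta=\Phi^{-1}(1-t)>\eta$. If $m=0$, then $G(t)\le t$. Otherwise, by (3), the conditional distribution of $U$ is $\nu^\kappa$ with $e=m/\|m\|$ and $\kappa=R\|m\|/\sigma$.

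Since $K_t$ is nonempty, the indices with $\widetilde X_j=0$ impose no constraint on it. Up to a null set, the complement of $K_t$ on the sphere is thus a union of at most $2|C|$ open caps, with centers $\pm\widetilde X_j/\|\widetilde X_j\|$ and total measure at most $t$. When $\rho\le\eta/\sqrt d$, this union satisfies the assumptions of lemma 4.

That lemma holds for every sequence of pairs $(D,\kappa)$, so its bound also holds for the supremum over such pairs in dimension $d$. Consequently $G(t)\le\bar\Phi(\sqrt{\zeta^2-\eta^2})+o(1)$, uniformly over the models considered.

By lemma 1, $\mathrm P(\mathrm{FP})\le G(t)+\mathrm P(\Theta>t)$, and $\Theta\to\alpha$ in probability as $N\to\infty$. Letting $t\downarrow\alpha$ gives

$$\limsup\mathcal E_{d,N}(\eta)\le\bar\Phi\big(\sqrt{z^2-\eta^2}\big).$$

*Lower bound.* Fix $a\ge0$ and use the models of section S1.3 with $\delta=a\eta$ and $\gamma=a\sqrt{d-\eta^2}$. They satisfy $\rho\le\eta/\sqrt d$, so $\mathcal E_{d,N}(\eta)\ge\Psi(\delta,\gamma)$. As $d\to\infty$, $T_{\delta,\gamma}$ converges in distribution to $(Z+a\eta)/\sqrt{1+a^2}$, and $\bar F$ converges uniformly to $\bar\Phi$. Therefore

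$$\liminf\mathcal E_{d,N}(\eta)\ge\bar\Phi\big(z\sqrt{1+a^2}-a\eta\big).$$

If $\eta<z$, the choice $a=\eta/\sqrt{z^2-\eta^2}$ makes the right-hand side equal to $\bar\Phi(\sqrt{z^2-\eta^2})$. If $\eta>z$, the right-hand side tends to $1$ as $a\to\infty$. This completes the proof of theorem 2. ∎
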